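# Identifiability of Classifier Error Rates under Logical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers for logically related concepts contradict one another when they err, and these contradictions are used to estimate error rates from unlabeled data. It has not been known which constraints determine the error rates, even when errors are conditionally independent. This paper answers the question for every finite language of Boolean constraints that contains the constants. Under pairwise constraints, such as subsumption and mutual exclusion, an error rate is identifiable if and only if its component in an explicit graph has at least three vertices. In that case it has a closed-form estimator. Parity constraints give an identifiable model if and only if their code has distance at least three and no direct summand containing its own dual. Two further families admit polynomial-time criteria, and for every remaining language, deciding identifiability is coNP-hard. The problem is also coNP-hard when the admissible label vectors are listed explicitly.

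## 1. Introduction

Many learning systems train classifiers for concepts that are tied together by known rules. Every cat is an animal, and no animal is a city. Such rules are central to knowledge base construction (Mitchell et al., 2018) and to learning with ontologies (Balcan et al., 2013). Since a violated rule reveals an error without any labeled example, Platanios et al. (2017) proposed estimating the accuracy of every classifier from unlabeled data and the rules alone. Mitchell et al. (2018) raised the underlying theoretical question of when consistency is evidence of correctness.

The same statistical model is known in mathematical psychology as the *basic local independence model* (Falmagne and Doignon, 1988). Its identifiability has been studied at length. Spoto et al. (2012) found a monotonicity property that destroys identifiability, Stefanutti et al. (2012) gave a Jacobian test for local identifiability, and Heller (2017) described further trade-offs among the parameters. To our knowledge, no necessary and sufficient condition for global identifiability has been available, even for pairwise constraints.

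The existing positive results concern particular constraints. Three conditionally independent classifiers for a single concept (Dawid and Skene, 1979) are identifiable by Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). Yu et al. (2022) used that theorem to obtain a sufficient condition for generic identifiability of partial labelers. The closest work is on conjunctive diagnostic models (Gu and Xu, 2020, 2023). In particular, Gu and Xu (2023) gave sharp conditions under a prerequisite hierarchy, which corresponds to subsumption rules. Those conditions do not cover mutual exclusion, covering rules or parity checks.

This paper classifies all types of Boolean constraints. We give necessary and sufficient conditions for four families of constraints. We then prove that, unless P = NP, these families and their mirror images are the only ones with an efficiently checkable condition. Redundancy alone turns out to be insufficient: the model can be unidentifiable even when any two admissible label vectors differ in a constant fraction of their coordinates.

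Section 2 sets up the model. Section 3 treats pairwise and parity constraints, and Section 4 completes the classification. Section 5 considers data from several populations, and Section 6 discusses limitations. Proofs are collected in the Supplement.

## 2. Model Setup and Examples

An example has $J$ unobserved binary labels $Y=(Y_1,\dots,Y_J)$. The constraints define a known nonempty set $\mathcal K\subseteq\{0,1\}^J$ of admissible label vectors. The distribution $p$ of $Y$ is unknown, and is arbitrary subject to having support exactly $\mathcal K$. We assume that no label is constant on $\mathcal K$. A constant label makes the model trivially unidentifiable.

A *literal* $\ell=(i,b)$ is the statement $Y_i=b$, and its negation is $\bar\ell=(i,1-b)$. We observe classifier outputs $R\in\{0,1\}^J$. Write $Y_\ell=\mathbf 1\{Y_i=b\}$ and $R_\ell=\mathbf 1\{R_i=b\}$. Given $Y$, the outputs are independent, and the law of $R_i$ depends only on $Y_i$. The error rates are

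$$\theta_\ell=\mathbb P(R_\ell=1\mid Y_\ell=0).$$

Thus $\theta_{(i,1)}$ is a false positive rate and $\theta_{(i,0)}$ is a false negative rate. We require $\theta_\ell>0$ and

$$\delta_i=1-\theta_{(i,0)}-\theta_{(i,1)}>0,$$

so every classifier is better than chance. For $\ell=(i,b)$ we also write $\delta_\ell=\delta_i$.

**Definition 1.** Two parameter values $(\theta,p)$ and $(\theta',p')$ are *equivalent* if they give the same law of $R$. The rate $\theta_\ell$ is *identifiable* if $\theta_\ell=\theta'_\ell$ for all equivalent pairs. The set $\mathcal K$ is *identifiable* if all $2J$ rates are.

The error rates and the law of $R$ determine $p$, so identifiability of $\mathcal K$ is identifiability of the whole model. It is unaffected by exchanging 0 and 1 in any coordinate.

A set of literals on distinct labels is *forbidden* if no vector of $\mathcal K$ satisfies all of them, and *satisfiable* otherwise. A literal $\ell$ is *monotone* if making $\ell$ true in any vector of $\mathcal K$ gives a vector of $\mathcal K$. The rate of a monotone literal is never identifiable (Spoto et al., 2012).

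**Example 1.** Several classifiers for one concept are represented by labels constrained to be equal. The Dawid–Skene model has $\mathcal K=\{\mathbf 0,\mathbf 1\}$.

**Example 2.** An ontology supplies subsumption rules $Y_i\le Y_j$, mutual exclusions $Y_i+Y_j\le1$ and covering rules $Y_i+Y_j\ge1$. We call $\mathcal K$ *pairwise* if it is defined by such rules.

**Example 3.** When classes are encoded by all the words of a binary linear code, with one classifier per bit, $\mathcal K$ is defined by parity checks.

## 3. Pairwise and Parity Constraints: Necessary and Sufficient Conditions

### 3.1 Pairwise constraints

**Definition 2.** The *conflict graph* of $\mathcal K$ has the $2J$ literals as vertices. Two literals on different labels are adjacent if they form a forbidden pair.

**Theorem 1.** *Consider the following condition on a literal $\ell$.*

*A. The component of $\ell$ in the conflict graph has at least three vertices.*

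*For every $\mathcal K$, Condition A is sufficient for identifiability of $\theta_\ell$. For pairwise $\mathcal K$, it is also necessary.*

The proof is constructive. Under Condition A, the literal lies on a path $u-m-v$ with two edges. Let $C_{um},C_{mv},C_{uv}$ be the covariances of $R_u,R_m,R_v$, and let $\kappa$ be their joint third central moment. Put

$$\Delta=\kappa^2+4C_{um}C_{mv}C_{uv},\qquad \Pi=\frac{\kappa+\sqrt\Delta}{2}.$$

Then

$$\theta_u=\mathbb ER_u+\frac{\Pi}{C_{mv}},\qquad \theta_v=\mathbb ER_v+\frac{\Pi}{C_{um}},\qquad \theta_m=\mathbb ER_m-\frac{C_{um}C_{mv}}{\Pi}.\tag{3.1}$$

To estimate the rates, substitute empirical moments. Replace $\Delta$ by zero if $u$ and $v$ are adjacent, and by the positive part of its empirical value otherwise. Clip the result to $[0,1]$, and return any value in that interval if a denominator vanishes.

**Corollary 1.** *Suppose that $\delta_u\mathbb EY_u\ge\gamma$ for all literals $u$, and that $\delta_u\delta_v\mathbb EY_uY_v\ge\gamma$ for all satisfiable pairs $u,v$. From $n$ independent unlabeled examples, with probability at least $1-\alpha$, every literal satisfying Condition A has*

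$$|\hat\theta_\ell-\theta_\ell|\le C\gamma^{-5}\sqrt{\log(J/\alpha)/n},$$

*where $C$ is an absolute constant.*

**Example 4.** Suppose that *cat* and *dog* exclude each other and imply *animal*, and that *animal* excludes *city*. With one classifier per concept, the four false positive rates are identifiable, and so is the false negative rate of *animal*. The other three rates are not. Adding a second classifier for each of *cat*, *dog* and *city* makes every rate identifiable.

**Remark 1.** Suppose there are only subsumption rules and repeated classifiers. Theorem 1 then requires one classifier for an interior concept, two for a top or bottom concept, and three for an isolated one. These are the counts found by Gu and Xu (2023), whose model also allows conjunctive items. Theorem 1 extends them to arbitrary pairwise rules and decides each rate separately.

### 3.2 Parity constraints

After exchanging 0 and 1 in some coordinates, the solution set of a system of parity equations is a linear code $C\subseteq\mathbb F_2^J$. Write $C^\perp$ for its dual. If $C=C_S\times C_{S^c}$ for a nonempty set $S$ of coordinates, then $C_S$ is a *direct summand*. We allow $S=[J]$.

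**Theorem 2.** *A linear code $C$ is identifiable if and only if both of the following hold.*

*B1. Every nonzero word of $C$ has weight at least three.*

*B2. No direct summand of $C$ contains its own dual.*

*Both conditions can be checked in polynomial time.*

The repetition code of length three is therefore identifiable. The Golay codes and the Hamming codes of length at least seven are not. There are self-dual codes whose distance is linear in $J$ (MacWilliams et al., 1972), and these are unidentifiable too.

**Example 5.** Let $C$ be the Hamming code of length seven, and let $|y|$ denote Hamming weight. The following two models give the same law of $R$. In each model, all seven classifiers have the same rates.

| False negative rate | False positive rate | Unnormalized $p_y$, even weight | Unnormalized $p_y$, odd weight |
|---|---|---|---|
| 0.04 | 0.44 | $2\cdot3^{-\lvert y\rvert}$ | $3^{-\lvert y\rvert}$ |
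| 0.43 | 0.18 | $2^{\lvert y\rvert}$ | $3\cdot2^{\lvert y\rvert}$ |

## 4. General Constraints: Completing the Classification

### 4.1 Subsumption with wider exclusion rules

An *exclusion rule of width $k$* states that $k$ given labels cannot all equal one. Let $\mathcal K$ be defined by subsumption and exclusion rules. Write $h\to j$ if $h\ne j$ and $y_h\le y_j$ for all $y\in\mathcal K$. A *circuit* is a minimal set of labels that cannot all equal one. Two labels are *linked* if one implies the other or if they share a circuit. Consider three conditions.

**C.** For every label $j$ there is a label $h$ with $h\to j$.

**D.** Every connected component of the graph of linked labels has at least three labels.

**E.** No nonzero $s\in\{-1,0,1\}^J$, with support $I$, has all of the following properties:

- (E1) No label in $I$ implies another label.
- (E2) Every circuit that meets $I$ meets it in exactly two labels, and their signs are opposite.
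- (E3) If circuits $F,F'$ satisfy $|F\cap F'\cap I|=1$, then $(F\cup F')\setminus I$ is a circuit.

**Theorem 3.** *Let $\mathcal K$ be defined by subsumption and exclusion rules.*

*(a) If $h\to j$ always implies $j\to h$, then $\mathcal K$ is identifiable if and only if C and D hold.*

*(b) If all exclusion rules have width at most three, then $\mathcal K$ is identifiable if and only if C, D and E hold. In this case E can be checked in polynomial time.*

### 4.2 Hardness in all remaining cases

The width bound in Theorem 3(b) cannot be increased.

**Theorem 4.** *Deciding whether $\mathcal K$ is identifiable is coNP-hard in each of the following settings.*

*(a) $\mathcal K$ is given by subsumption rules and exclusion rules of width at most four.*

*(b) $\mathcal K$ is given as an explicit list of vectors.*

Part (b) uses the customary input format for the basic local independence model. Unless P = NP, the identifiable instances of that model therefore have no characterization checkable in polynomial time.

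A *constraint language* $\mathcal L$ is a finite set of Boolean relations. An instance is a conjunction of equalities and relations from $\mathcal L$. Some variables may be hidden, meaning that they have no classifier, and $\mathcal K$ is the projection of the solution set onto the other variables. The problem $\mathrm{ID}(\mathcal L)$ asks whether $\mathcal K$ is nonempty and identifiable. The *mirror image* of a relation is obtained by exchanging 0 and 1 in all coordinates.

**Theorem 5.** *Let $\mathcal L$ contain the constant relations $\{0\}$ and $\{1\}$. Suppose that all its relations are conjunctions of constants and constraints from a single one of these families:*

1. *pairwise constraints;*
2. *parity equations;*
3. *equalities and exclusion rules;*
4. *subsumption rules and exclusion rules of width at most three;*
5. *the mirror image of family 3, or that of family 4.*

*Then $\mathrm{ID}(\mathcal L)$ is decided in polynomial time by the conditions of Theorems 1–3. For every other such $\mathcal L$, the problem is coNP-hard.*

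## 5. Identifiability from Several Populations

Hui and Walter (1980) observed that error rates are easier to identify when the same tests are applied to populations with different label distributions. With enough populations, and outside a null set, monotonicity is the only obstruction under any constraints.

**Proposition 1.** *Let $\mathcal K$ be arbitrary. Suppose the law of $R$ is known in $H\ge2J+1$ populations with common rates $\theta$ and label distributions $p^1,\dots,p^H$. If $\ell$ is monotone, these laws never determine $\theta_\ell$. Otherwise they determine $\theta_\ell$ for almost every $(p^1,\dots,p^H)$.*

## 6. Discussion

The conditions of Theorems 1–3 depend only on the rules, so they can be checked before any data are collected. For an ontology, the conflict graph also shows where an additional rule or classifier is needed.

The results assume conditionally independent errors and binary labels. The classification concerns identifiability at every parameter value. Identifiability at almost every parameter value, from a single population, is a weaker property that is not classified here. For the hard languages, we prove coNP-hardness and do not determine the exact complexity class.

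## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Balcan, M.-F., Blum, A., and Mansour, Y. (2013). Exploiting ontology structures and unlabeled data for learning. *ICML*.

Bravyi, S., and König, R. (2013). Classification of topologically protected gates for local stabilizer codes. *Physical Review Letters*, 110.

Calderbank, A. R., and Shor, P. W. (1996). Good quantum error-correcting codes exist. *Physical Review A*, 54.

Creignou, N., Kolaitis, P., and Zanuttini, B. (2008). Structure identification of Boolean relations and plain bases for co-clones. *Journal of Computer and System Sciences*, 74.

Dawid, A. P., and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28.

Falmagne, J.-C., and Doignon, J.-P. (1988). A class of stochastic procedures for the assessment of knowledge. *British Journal of Mathematical and Statistical Psychology*, 41.

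Gross, D., and Van den Nest, M. (2008). The LU-LC conjecture, diagonal local operations and quadratic forms over GF(2). *Quantum Information and Computation*, 8.

Gu, Y., and Xu, G. (2020). Partial identifiability of restricted latent class models. *Annals of Statistics*, 48.

Gu, Y., and Xu, G. (2023). Identifiability of hierarchical latent attribute models. *Statistica Sinica*, 33.

Heller, J. (2017). Identifiability in probabilistic knowledge structures. *Journal of Mathematical Psychology*, 77.

Hui, S. L., and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*, 36.

Klee, V., Ladner, R., and Manber, R. (1984). Signsolvability revisited. *Linear Algebra and its Applications*, 59.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

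MacWilliams, F. J., Sloane, N. J. A., and Thompson, J. G. (1972). Good self dual codes exist. *Discrete Mathematics*, 3.

Mitchell, T., et al. (2018). Never-ending learning. *Communications of the ACM*, 61.

Platanios, E. A., Poon, H., Mitchell, T. M., and Horvitz, E. (2017). Estimating accuracy from unlabeled data: a probabilistic logic approach. *NeurIPS*.

Post, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Spoto, A., Stefanutti, L., and Vidotto, G. (2012). On the unidentifiability of a certain class of skill multi map based probabilistic knowledge structures. *Journal of Mathematical Psychology*, 56.

Stefanutti, L., Heller, J., Anselmi, P., and Robusto, E. (2012). Assessing the local identifiability of probabilistic knowledge structures. *Behavior Research Methods*, 44.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45.

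Yu, P., Ding, T., and Bach, S. H. (2022). Learning from multiple noisy partial labelers. *AISTATS*.

---

# Supplement

## S1. Technical Preparations

We shift each output by an error rate of a competing model, so that products over forbidden sets have mean zero. This shift of the moments is due to Xu (2017), and Gu and Xu (2023) combined it with hard constraints on the latent variables.

For equivalent $(\theta,p)$ and $(\theta',p')$, define

$$a_\ell=\frac{\theta_\ell-\theta'_\ell}{\delta_\ell},\qquad \rho_\ell=\frac{\delta'_\ell}{\delta_\ell}=1+a_\ell+a_{\bar\ell}>0.$$

Exchanging the two models reverses the sign of every $a_\ell$. Expectations involving $Y$ are taken under $p$.

**Lemma 1.** *For every set $A$ of literals on distinct labels,*

$$\mathbb E\prod_{\ell\in A}(Y_\ell+a_\ell)=\mathbb P_{p'}(\text{all literals of }A\text{ hold})\prod_{\ell\in A}\rho_\ell.\tag{S1}$$

*If $A$ is forbidden, then for every function $g$ of the labels not occurring in $A$,*

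$$\mathbb E\Big[g(Y)\prod_{\ell\in A}(Y_\ell+a_\ell)\Big]=0.\tag{S2}$$

*Proof.* The conditional mean of $R_\ell-\theta'_\ell$ given $Y$ is $\delta_\ell(Y_\ell+a_\ell)$ in the first model and $\delta'_\ell Y_\ell$ in the second. Computing $\mathbb E\prod_{\ell\in A}(R_\ell-\theta'_\ell)$ in both models gives (S1).

The functions $Y_m+a_m$ and $Y_{\bar m}+a_{\bar m}$ span all functions of their label, because their determinant is $\rho_m\neq0$. Expand $g$ in products of these functions. Applying (S1) to supersets of $A$, all of which are forbidden, gives (S2). ∎

**Lemma 2.** *Let $B$ be a set of literals with $a_u=0$ for all $u\in B$. Suppose $B\cup\{\ell\}$ and $B\cup\{m\}$ are satisfiable, while $B\cup\{\ell,m\}$ is forbidden.*

*(a) Either $a_\ell=a_m=0$ or $a_\ell a_m<0$.*

*(b) Suppose some satisfiable $W\supseteq B$ avoids the labels of $\ell$ and $m$, and $W\cup\{\ell\}$ is forbidden. Then $a_\ell=a_m=0$.*

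*Proof.* Let $\pi_\ell$ and $\pi_m$ be the probabilities of $\ell$ and $m$ given $B$. Apply (S1) to the three sets in the hypothesis. This gives

$$\pi_\ell+a_\ell>0,\qquad \pi_m+a_m>0,\qquad(\pi_\ell+a_\ell)(\pi_m+a_m)=\pi_\ell\pi_m,$$

which proves (a).

If (b) fails, exchange the models if necessary so that $a_\ell<0<a_m$. Then (S2) gives $0=a_\ell\big(\mathbb P(m\mid W)+a_m\big)<0$, a contradiction. ∎

To construct equivalent models, it is convenient to drop the normalizations. For $c\in\mathbb R^{2J}$ put

$$G_i=\begin{pmatrix}1&c_{(i,0)}\\c_{(i,1)}&1\end{pmatrix},\qquad T_c=\bigotimes_iG_i,$$

so that

$$(T_cf)(z)=\sum_y f(y)\prod_{i:\,y_i\ne z_i}c_{(i,z_i)}.$$

We say that a set $\mathcal K$ *admits* $c$ if every $\det G_i$ is positive and there is an $f$ such that both $f$ and $T_cf$ are nonnegative with support exactly $\mathcal K$. This definition also makes sense for sets with constant coordinates.

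**Lemma 3.** *If $\mathcal K$ admits $c$ with $c_\ell\ne0$, then $\theta_\ell$ is not identifiable.*

*Proof.* Let $M_i$ be the matrix with entries $\mathbb P(R_i=r\mid Y_i=y)$. The law of $R$ is $(\bigotimes_iM_i)p$. Thus two models are equivalent exactly when

$$p'=\Big(\bigotimes_iN_i\Big)p,\qquad N_i=(M'_i)^{-1}M_i.\tag{S3}$$

The permitted matrices $M_i$ are those with positive entries, unit column sums and positive determinant.

Since $c_{(i,0)}c_{(i,1)}<1$, there is a positive row vector $u_i$ for which $v_i=u_iG_i$ is positive. Set

$$N_i=\operatorname{diag}(u_i)\,G_i\operatorname{diag}(v_i)^{-1}.$$

This matrix has unit column sums and positive determinant. Take $p$ proportional to $(\bigotimes_i\operatorname{diag}(v_i))f$. The vector $p'$ in (S3) is then a distribution with support $\mathcal K$.

Choose permitted matrices $M'_i$ with all entries sufficiently close to $1/2$. The matrices $M_i=M'_iN_i$ are then permitted as well. Direct calculation gives

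$$N_i(b,y)=\frac{\mathbf 1\{y=b\}+a_{(i,b)}}{\rho_{(i,b)}}.\tag{S4}$$

Hence $a_\ell$ has the sign of $c_\ell$. ∎

Two observations allow us to combine constructions. A product set admits $c$ if each factor admits the corresponding part of $c$. Also, suppose $c$ vanishes outside a set $I$ of labels. Then $\mathcal K$ admits $c$ if every nonempty *slice*, obtained by fixing the labels outside $I$, admits it.

**Lemma 4.** *Let $0<t<1$, and let all unspecified entries of $c$ be zero.*

*(a) If $\ell$ is monotone, then $\mathcal K$ admits $c_\ell=t$.*

*(b) The sets $\{1\}$ and $\{0,1\}$ admit $c_{(1,1)}=\pm t$.*

*(c) The set $\{00,10,01\}$ admits $c_{(1,1)}=t$, $c_{(2,1)}=-t$.*

*(d) If flipping labels $i$ and $j$ together preserves $\mathcal K$, then $\mathcal K$ admits $c_{(i,0)}=c_{(i,1)}=t$, $c_{(j,0)}=c_{(j,1)}=-t$.*

*Proof.* In (a), (b) and (d), let $f$ be the indicator of the set. In (d) this gives $T_cf=(1-t^2)f$. In (c), order the vectors as $00,10,01,11$ and take $f=(1,1,1+t,0)$. Then $T_cf=(1,1+t,1,0)$. ∎

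## S2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* **Sufficiency.** Consider a path $u-m-v$. Its literals lie on three different labels, since $v=\bar u$ would force $m$ to be always false.

Put $U_\ell=R_\ell-\theta_\ell$ and $x_\ell=\mathbb EU_\ell=\delta_\ell\mathbb EY_\ell>0$. Conditional independence gives

$$\mathbb EU_uU_m=\mathbb EU_mU_v=\mathbb EU_uU_mU_v=0,\qquad \omega:=\mathbb EU_uU_v=\delta_u\delta_v\mathbb EY_uY_v\ge0.$$

Therefore

$$C_{um}=-x_ux_m,\quad C_{mv}=-x_mx_v,\quad C_{uv}=\omega-x_ux_v,\quad\kappa=2x_ux_mx_v-x_m\omega.$$

Substitution yields $\Delta=(x_m\omega)^2$. Since $\omega\ge0$, we obtain $\Pi=x_ux_mx_v$, and (3.1) follows.

**Necessity.** A pairwise $\mathcal K$ consists of the vectors that satisfy no two adjacent literals. If $\ell$ is isolated, it is therefore monotone, and Lemmas 3 and 4(a) apply.

Suppose the component of $\ell$ is $\{\ell,m\}$. A literal on a third label that conflicts with $\bar\ell$ implies $\ell$, so it also conflicts with $m$. This is impossible, and the same argument applies to $\bar m$. The labels of $\ell$ and $m$ thus form a factor in a product decomposition of $\mathcal K$.

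Relabel so that $\ell=(1,1)$ and $m=(2,1)$. The factor is $\{00,10,01\}$ or $\{10,01\}$. Lemma 4(c) or 4(d), followed by Lemma 3, shows that $\theta_\ell$ is not identifiable. ∎

*Proof of Corollary 1.* The estimates use $O(J)$ means of bounded variables. By Hoeffding's inequality, with probability at least $1-\alpha$ all of them are accurate to $\eta=O(\sqrt{\log(J/\alpha)/n})$. The covariances, $\kappa$ and $\Delta$ are then accurate to $O(\eta)$.

If $u$ and $v$ are adjacent, the value $\Delta=0$ is exact. Otherwise $\sqrt\Delta=x_m\omega\ge\gamma^2$, so the error in $\sqrt\Delta$ is $O(\eta/\gamma^2)$. We also have $\Pi\ge\gamma^3$ and $|C_{um}|,|C_{mv}|\ge\gamma^2$. These three quantities therefore have relative error $O(\eta/\gamma^5)$.

The ratios in (3.1) are at most one in absolute value, so the claim follows when $\eta/\gamma^5$ is below a small constant. In the remaining case it follows from clipping. ∎

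## S3. Proof of Theorem 2

Write $D=C^\perp$. For a word $w$ and a set $S$, let $w_S$ be $w$ with the coordinates outside $S$ set to zero. Condition B2 fails exactly when some nonempty $S$ satisfies

$$w_S\in C\cap D\qquad\text{for all }w\in D.\tag{S5}$$

Indeed, the requirement $w_S\in D$ says that $D$, and hence $C$, splits along $S$. The requirement $w_S\in C$ then says that the summand on $S$ contains its dual.

Condition (S5) is a linear system over $\mathbb F_2$ in the indicator vector of $S$. Hence B2 can be checked by Gaussian elimination. Condition B1 can be checked by enumeration.

**Necessity.** A word of weight one gives a monotone literal, and a word of weight two is covered by Lemma 4(d).

Suppose B2 fails. By the observation on products, we may assume $D\subseteq C$. We use the Fourier duality of a code containing its dual, familiar from Calderbank and Shor (1996). Take $c_{(i,0)}=-1$ and $c_{(i,1)}=1$ for every $i$. Then $\det G_i=2$, and

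$$(T_cf)(z)=\sum_y(-1)^{\langle z+\mathbf 1,y\rangle}f(y).$$

For $f=\mathbf 1_C+\mathbf 1_D$, the right side is $|C|\mathbf 1_D(z+\mathbf 1)+|D|\mathbf 1_C(z+\mathbf 1)$. Every word of $D$ is orthogonal to itself and so has even weight. Consequently $\mathbf 1\in C$, and both $f$ and $T_cf$ are nonnegative with support $C$. Lemma 3 applies. Example 5 is this construction with $u_i=(1,2)$.

**Sufficiency.** Assume B1, and suppose that (S3) holds with some $N_i\ne I$. We derive (S5). The argument adapts techniques for local symmetries of stabilizer codes, namely iterated commutators and the reduction to rotations whose order is a power of two (Gross and Van den Nest, 2008; Bravyi and König, 2013). Positivity of $p$ supplies the last step.

*Step 1: symmetries of $p$.* Let $Z=\operatorname{diag}(1,-1)$. For $w\in D$, the operator $Z_w=\bigotimes_iZ^{w_i}$ fixes every vector supported on $C$. In particular it fixes $p$ and $p'$. Define

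$$g_i=ZN_i^{-1}ZN_i.$$

Then $\det g_i=1$ and $Zg_iZ=g_i^{-1}$. By (S3), the operator $\bigotimes_i g_i^{w_i}$ fixes $p$ for every $w\in D$.

*Step 2: the order of each $g_i$ is a power of two.* Consider the group

$$\Lambda=\Big\{k\in\mathbb Z^J:\ \Big(\bigotimes_ig_i^{k_i}\Big)p=p\Big\}.$$

It contains the words of $D$, read as integer vectors. Conjugating by $Z_w$ shows that $\Lambda$ is closed under negating the coordinates in the support of $w\in D$. By adding and subtracting, if $k\in\Lambda$, then the restrictions of $2k$ to that support and to its complement both lie in $\Lambda$.

Fix $i$. By B1, some word of $D$ has $w_i=1$, and for each $j\ne i$ some word has $w_i\ne w_j$. Start from the first word and restrict successively along the others, always keeping the side that contains $i$. This gives $2^{J-1}e_i\in\Lambda$.

Arrange $p$ as a matrix with two rows indexed by $y_i$. The rows are nonzero because label $i$ is not constant. They have disjoint supports because $e_i\notin C$. The matrix thus has rank two, and so $g_i^{2^{J-1}}=I$.

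*Step 3: some order is at least four.* If $g_i=I$, then $N_i$ commutes with $Z$ and is diagonal. Its columns sum to one, so $N_i=I$.

A real $2\times2$ matrix of determinant one and order two equals $-I$. If $g_i=-I$, then $N_i$ anticommutes with $Z$ and is antidiagonal. Unit column sums then give $\det N_i=-1$, which is impossible. Hence the largest order of a $g_i$ is $2^r$ with $r\ge2$. Let $S$ be the set of coordinates attaining it.

*Step 4: positivity.* Put $h_i=g_i^{2^{r-2}}$. For $i\notin S$ we have $h_i=\pm I$. For $i\in S$ we have $h_i^2=-I$, and hence $Zh_iZ=-h_i$. Such an $h_i$ is antidiagonal, and its two entries have opposite signs because its determinant is one.

For $w\in D$, the operator $\bigotimes_ih_i^{w_i}$ fixes $p$. Therefore

$$p(y+w_S)=\sigma\,(-1)^{\langle w_S,y\rangle}\lambda(y)\,p(y)\qquad\text{for all }y,$$

where $\lambda(y)>0$ and the sign $\sigma$ does not depend on $y$. Taking $y=0$ gives $\sigma=1$ and $w_S\in C$. Taking any $y\in C$ then gives $\langle w_S,y\rangle=0$, so $w_S\in D$. This is (S5), and B2 fails. ∎

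## S4. Proof of Theorem 3

In this section, a set of labels is called forbidden if they cannot all equal one. Circuits have at least two labels, since no label is constant.

A set is forbidden exactly when its closure under implications contains an exclusion rule. Thus no circuit is larger than the widest rule. The set $\mathcal K$ consists of the vectors that respect all implications and contain no circuit.

**Step 1: necessity of C and D.** If no label implies $j$, then $(j,0)$ is monotone. If C holds and D fails, some component consists of two labels that imply each other. It is a factor $\{00,11\}$ of $\mathcal K$. Lemmas 3 and 4 give non-identifiability in both cases.

From now on assume C and D.

**Step 2: in any equivalent pair of models, $h\to j$ implies $a_{(h,1)}=a_{(j,0)}=0$.** The literals $(h,1)$ and $(j,0)$ conflict. By D, a third label is linked to $h$ or $j$. There are three cases.

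- If $k\to h$ or $k\to j$, then $Y_k=1$ rules out $(j,0)$.
- If $h\to k$ or $j\to k$, then $Y_k=0$ rules out $(h,1)$.
- If a circuit contains $h$ or $j$, it contains only one of them, by minimality. Setting its other labels to one is satisfiable and rules out $(h,1)$.

In each case Lemma 2(b) applies with $B=\varnothing$.

By C, it follows that $a_{(j,0)}=0$ for every $j$. Under the hypothesis of part (a), every label also implies another, so $a=0$. This proves part (a).

**Step 3: in part (b), non-identifiability violates E.** Let $s_i$ be the sign of $a_{(i,1)}$ for a pair of models with $a\ne0$. Let $I$ be its support. Step 2 gives $s\ne0$ and (E1).

For (E2), let $F$ be a circuit. If $F\cap I=\{i\}$, then (S1) gives $a_{(i,1)}\mathbb E\prod_{j\in F\setminus\{i\}}Y_j=0$. This contradicts the minimality of $F$. If $|F\cap I|=2$, Lemma 2(a) with $B=F\setminus I$ gives opposite signs.

Suppose $F=\{i,j,k\}\subseteq I$, where $s_j=s_k$. Choose $h\to i$, and note that $h\notin I$. The set $\{h,j,k\}$ is forbidden, so it contains a circuit. That circuit meets $I$ in one label or in two labels of equal sign. Both possibilities have been excluded, which proves (E2).

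For (E3), write $F\cap I=\{k,i\}$ and $F'\cap I=\{k,i'\}$ with $i\ne i'$. The set $Q=(F\cup F')\setminus I$ has at most two labels. If it is not a circuit, it is satisfiable. By (E2), the set $W=Q\cup\{i'\}$ is then satisfiable too. But $W\cup\{k\}$ contains $F'$. Lemma 2(b), with $B=F\setminus I$, gives $s_k=0$, a contradiction.

**Step 4: a violation of E gives non-identifiability.** Let $s$ satisfy (E1)–(E3). Put $c_{(i,1)}=s_i/2$ and $c_{(i,0)}=0$. Consider a nonempty slice on $I$, and let $W$ be the set of labels outside $I$ that are fixed to one.

By (E1) and (E2), the slice has only two kinds of constraints. Some labels are forced to one by a member of $W$. Also, the pair $F\cap I$ is mutually exclusive for each circuit $F$ that meets $I$ and has $F\setminus I\subseteq W$.

Distinct exclusive pairs are disjoint, by (E3) and because $W$ contains no circuit. No exclusive pair $\{i,j\}$ contains a forced label $i$. Otherwise $W\cup\{j\}$ would contain a circuit meeting $I$ only in $j$.

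The slice is therefore a product of the sets in Lemma 4(b) and 4(c), with opposite signs on every pair. Hence every slice admits $c$, and Lemma 3 applies.

**Step 5: checking E.** The implications and circuits can be listed in polynomial time, and so any proposed $s$ can be tested. Given a solution $s$, form the graph on $I$ whose edges are the nonempty sets $F\cap I$. Restricting $s$ to one component preserves (E1)–(E3). We may thus assume that this graph is connected. Solutions with $|I|\le2$ can be found by enumeration.

Suppose $|I|\ge3$, and let $L$ be the union of all circuits of size two. Every edge $F\cap I$ shares exactly one endpoint with some other edge. By (E3), the set $F\setminus I$ is then a single label belonging to $L$. In particular, no circuit of size two meets $I$. So $I\cap L=\varnothing$, and $F\cap I=F\setminus L$ for every circuit that meets $I$.

It follows that $I$ is a component of a fixed graph. This graph has vertex set $[J]\setminus L$, and its edges are the sets $F\setminus L$ of size two. On a component, (E2) determines $s$ up to an overall sign, which does not affect the test. Only $J$ further candidates need to be examined. ∎

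## S5. Proofs of Theorems 4 and 5

Let $\mathcal F$ be a family of subsets of a set $V$. Call $s\in\{-1,0,1\}^V$ *balanced* if, on every $F\in\mathcal F$, it either vanishes or takes both signs. The next lemma is a variant of the hardness of sign-solvability (Klee et al., 1984). We include a proof for the set sizes needed here.

**Lemma 5.** *It is NP-hard to decide whether a nonzero balanced vector exists, even when the sets have size two or three and cover $V$.*

*Proof.* Take a 3-SAT formula with three distinct variables per clause. Let $V$ consist of complementary pairs $\{v,v^*\}$. There is one pair for the two literals of each variable, one pair $\{u,u^*\}$ for each clause, and one extra pair $\{r,r^*\}$. Let $\mathcal F$ contain:

- all complementary pairs;
- the set $\{r,r^*,v\}$ for each $v\notin\{r,r^*\}$;
- the sets $\{r,l_1,u\}$ and $\{u^*,l_2,l_3\}$ for each clause $l_1\vee l_2\vee l_3$.

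A balanced vector has $s_{v^*}=-s_v$. If $s_r=0$, then $s=0$. Otherwise we may assume $s_r=1$. For each clause, either $s_{l_1}=-1$, or $s_{u^*}=1$ and one of $s_{l_2},s_{l_3}$ is $-1$. Making the literals of sign $-1$ true satisfies the formula.

Conversely, take a satisfying assignment. Give true literals the sign $-1$ and false literals the sign $1$, and put $s_r=1$. For each clause, put $s_u=-1$ if $l_2$ or $l_3$ is true, and $s_u=1$ otherwise. Extend by $s_{v^*}=-s_v$. The resulting vector is balanced. ∎

*Proof of Theorem 4.* In both reductions, the labels consist of $V$ and some additional *selectors*. Each selector is represented by three equal labels, and at most one selector equals one. By Theorem 1, all selector rates are identifiable. We show that $\mathcal K$ is unidentifiable exactly when a nonzero balanced vector exists.

**(a)** Introduce selectors $g_F$ for $F\in\mathcal F$ and $g_v$ for $v\in V$. Impose $g_v\to v$, and impose the exclusion rule on $\{g_F\}\cup F$. All exclusion rules have width at most four.

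Consider equivalent models with $a\ne0$. Lemma 2(a), applied to $(g_v,1)$ and $(v,0)$, gives $a_{(v,0)}=0$. So the vector $s$ of signs of $a_{(v,1)}$ is nonzero. By (S1),

$$\mathbb E\Big[\prod_{v\in F}(Y_v+a_{(v,1)})\ \Big|\ Y_{g_F}=1\Big]=0.\tag{S6}$$

Suppose $s\ge0$ on $F$ and $s_v=1$ for some $v\in F$. The integrand is nonnegative. It is positive when $v$ is the only label of $F$ equal to zero, an event of positive probability. This contradicts (S6). Exchanging the models excludes the opposite sign pattern. Thus $s$ is balanced.

Conversely, let $s\ne0$ be balanced. Put $c_{(v,1)}=ts_v$ for a small $t>0$, and set all other entries to zero. Every slice on $V$ is a product of sets $\{1\}$, sets $\{0,1\}$, and at most one set $\{0,1\}^F\setminus\{\mathbf 1\}$. By Lemma 4(b), it suffices to treat the last set when $s$ takes both signs on $F$.

Let $f(\mathbf 1)=0$ and $f(\mathbf 1-e_v)=\beta_v$, and let $f=1$ elsewhere. Then

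$$(T_cf)(\mathbf 1)=t\sum_{v\in F}\beta_vs_v+O(t^2),$$

where the remainder does not depend on $\beta$. Choose positive $\beta_v$ with $\sum_v\beta_vs_v=0$. Then change one of those with $s_v\neq0$ by $O(t)$ to make the whole expression vanish. For small $t$, all other values of $f$ and $T_cf$ are positive. Thus every slice admits $c$, and Lemma 3 applies.

**(b)** Use only the selectors $g_F$. When no selector equals one, allow only the vector $\mathbf 1$ on $V$. When $g_F=1$, allow exactly the vectors $\mathbf 1-e_v$ with $v\in F$. The list has $1+\sum_F|F|$ entries, and no label is constant.

The literal $(v,0)$ together with all the literals $(g_F,0)$ is forbidden. So (S1) gives $a_{(v,0)}=0$. Equation (S6) and the argument following it apply unchanged. Hence non-identifiability yields a nonzero balanced vector.

Conversely, take a balanced $s\ne0$ and define $c$ as in part (a). The slice $\{\mathbf 1\}$ admits $c$. On the slice of $g_F$, choose $f(\mathbf 1-e_v)=\beta_v>0$ with $\sum_{v\in F}\beta_vs_v=0$. Then $T_cf=f$, and Lemma 3 completes the proof. ∎

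*Proof of Theorem 5.* We use the classification of Post (1941), in the form given by Creignou et al. (2008). Let $\langle\mathcal L\rangle$ be the class of relations definable from $\mathcal L$ by conjunction, equality and projection. Suppose $\mathcal L$ is finite and contains both constants. Then $\langle\mathcal L\rangle$ is contained in the pairwise relations or in the affine relations, or it equals one of the following classes, up to mirror image:

1. the conjunctions of constants, equalities and exclusion rules of width at most $k$, for some $k\ge3$;
2. the conjunctions of constants, subsumption rules and exclusion rules of width at most $k$, for some $k\ge3$;
3. all Horn relations;
4. all Boolean relations.

Class 2 with $k\ge4$, class 3 and class 4 contain the subsumption relation and the exclusion relations of width at most four. Each rule in Theorem 4(a) can then be replaced by a fixed formula over $\mathcal L$ with fresh hidden variables. This proves coNP-hardness.

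The remaining cases are exactly those listed in the theorem. In each of them, satisfiability with some variables fixed is decidable in polynomial time. We can therefore reject an empty $\mathcal K$ or a constant label.

In the affine case, Gaussian elimination gives equations for $\mathcal K$. In the other cases, $\mathcal K$ is defined by clauses of bounded width, and all valid clauses of that width can be found by satisfiability tests. Theorem 1, 2, 3(a) or 3(b) then decides the instance. Mirror images are handled by exchanging 0 and 1. ∎

## S6. Proof of Proposition 1

Suppose $\ell=(i,b)$ is monotone. Let $N_i$ be the channel that makes $\ell$ true with probability $t$ and otherwise leaves the label unchanged. It preserves the support of every $p^h$. For small $t>0$, the matrix $M'_i=M_iN_i^{-1}$ is permitted. By (S3) and (S4), it gives the same laws of $R$ with a different value of $\theta_\ell$.

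Suppose $\ell$ is not monotone. Choose $y\in\mathcal K$ such that making $\ell$ true gives a vector $z\notin\mathcal K$. Consider an equivalent model with $a_\ell\ne0$. By (S1), we have $1+a_m>0$ for every literal $m$, so we may put $c_m=a_m/(1+a_m)$. Equations (S3) and (S4) give

$$(T_cp^h)(z)=0,\qquad h=1,\dots,H.$$

For fixed $c$, this is a nontrivial homogeneous linear equation in $p^h$, because the coefficient of $p^h_y$ is $c_\ell\ne0$. The semialgebraic set of solutions $(c,p^1,\dots,p^H)$ with $c_\ell\neq0$ therefore has dimension at most

$$2J+H(|\mathcal K|-2)<H(|\mathcal K|-1).$$

Its projection onto the space of $(p^1,\dots,p^H)$ has measure zero. ∎
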